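\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf Rigidity of Local Error Bounds for Affine Variational Inequalities with Pointwise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Y.~Lim, H.~N.~Tuan and N.~D.~Yen [\textit{Local error bounds for affine variational inequalities on Hilbert spaces}, arXiv:2304.08884] extended the Luo--Tseng error bound to Hilbert spaces, for operators with closed range and finitely many constraints. We characterize the operators for which such a bound holds under two-sided pointwise constraints in a nonatomic space $L^2$. For an arbitrary bounded linear operator, the bound holds around all solutions, for all right-hand sides and with a common modulus, if and only if the residual mapping is a bijection whose inverse is globally Lipschitzian with that same modulus. The operators in question are the uniform analogues of $P$-matrices. For a self-adjoint operator no common modulus is needed: the bound holds around all solutions for all right-hand sides if and only if the operator is coercive. No monotonicity or compactness is assumed.
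\end{quote}

\section{Introduction}\label{S1}

An \textit{error bound} estimates the distance to the solution set of a problem by a computable residual. Luo and Tseng~\cite{LT} proved that every finite-dimensional affine variational inequality (AVI) has a local error bound. Their result also follows from the upper Lipschitzian property of polyhedral multifunctions found by Robinson~\cite{Rob}. Its strength is that nothing is asked of the matrix. It yields linear convergence of algorithms for degenerate and nonconvex problems, whose solutions need not be unique or stable, and it has been the model for many later results; see, e.g.,~\cite{ZS}.

\medskip
Yen and Yang~\cite[Section~5]{YY} asked for local error bounds for \textit{infinite-dimensional AVIs}. Lim, Tuan and Yen~\cite{LTY} obtained both Robinson's property and the Luo--Tseng bound on Hilbert spaces, for every operator with closed range and every constraint set given by finitely many linear inequalities. As in finite dimensions, the modulus produced by their proof does not depend on the right-hand side. Their theorems do not cover the basic constraints of optimal control, namely
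$$a(\omega)\le x(\omega)\le b(\omega)\quad\mbox{for almost every }\omega,\qquad x\in L^2 .$$
Each coordinate of such a set is polyhedral, so one may hope that part of the finite-dimensional theory survives.

\medskip
The results we know on this question are of three kinds. First, there are positive results for problems which locally involve only finitely many coordinates or constraints~\cite{BL,CCP}. Second, there are estimates at a given solution under structural assumptions on that solution~\cite{DV,Dunn}. It is well known from this literature that, for bang-bang problems, the order of such an estimate depends on the growth of the switching function. Third, there is the theory of $P$-matrices~\cite[Section~3.3]{CPS}, which gives global error bounds~\cite{CX,MP}; operator versions of the $P$-property appear in~\cite{KSi}. Murthy, Parthasarathy and Sabatini~\cite{MPS} and Dontchev and Rockafellar~\cite{DR} proved finite-dimensional converses, in which a \textit{two-sided} Lipschitzian property of the solution map forces single-valuedness. A local error bound is a one-sided property. In finite dimensions it cannot have such a converse, because it always holds.

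\medskip
We show that on a nonatomic measure space the one-sided property is already rigid. If a local error bound holds for all right-hand sides with a common modulus, then every problem has exactly one solution, the solution map is globally Lipschitzian, and the operator has a uniform $P$-property (Theorem~\ref{T1}). For self-adjoint operators, that is, for possibly nonconvex quadratic programs, the modulus and the neighborhood may both depend on the solution, and the operator must still be coercive (Theorem~\ref{T2}). Thus every noncoercive quadratic form has a linear perturbation for which the Luo--Tseng bound fails. We are not aware of an earlier necessary and sufficient condition in this setting.

\medskip
The difficulty is that the solution set of a nonmonotone problem has no usable description, while determinants and degree theory are unavailable. Our proof has three steps. First, Baire's theorem makes the error bound uniform under changes of the data on sets of small measure. Second, we show that a failure of the $P$-property on small sets creates a second solution, and that this solution survives when the Lagrange multipliers are increased. For large multipliers this is incompatible with the boundedness of the constraints. Third, we pass from small sets to the whole space.

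\medskip
Section~\ref{S2} fixes the notation and states the two theorems. Section~\ref{S3} carries out the first two steps. Section~\ref{S4} contains the third step and two examples concerning the hypotheses.

\section{Preliminaries and the Main Results}\label{S2}

Let $(\Omega,\Sigma,\mu)$ be a $\sigma$-finite measure space with $\mu(\Omega)>0$, and let $X$ be the real Hilbert space $L^2(\mu)$. All subsets of $\Omega$ are measurable, and relations between functions hold almost everywhere. For $H\subset\Omega$ and $x\in X$, put $x_H=1_Hx$ and $X_H=\{x_H:x\in X\}$. We write $x^\pm=\max\{\pm x,0\}$. The distance from $x$ to a set $A$ is $d(x,A)$, with $d(x,\emptyset)=+\infty$.

Fix $a,b\in X$ such that $u:=b-a>0$, and let
$$C=\{x\in X:\ a\le x\le b\}.$$
The finite measure $\nu(H)=\|u_H\|^2$ has the same null sets as $\mu$. For each $x\in X$ one has $\|x_H\|\to0$ as $\nu(H)\to0$. Hence \textit{a bounded sequence in $X$ whose supports have $\nu$-measure tending to zero converges weakly to zero.}

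Let $M:X\to X$ be a bounded linear operator, and put $\Lambda=1+\|M\|$. The compression $M_H:X_H\to X_H$ is given by $M_Hx=(Mx)_H$. For $q\in X$, consider the AVI of finding $\bar x\in C$ with
\begin{equation}\label{AVI}
\langle M\bar x+q,x-\bar x\rangle\ge0\quad\forall x\in C.
\end{equation}
Its solution set $C^*(q)$ is the zero set of the \textit{residual mapping}
$$R_q(x)=x-P_C(x-Mx-q),$$
where $P_C$ is the metric projection. Since $P_C$ acts by pointwise truncation, $x$ solves~\eqref{AVI} if and only if $x$ and $g=Mx+q$ satisfy
\begin{equation}\label{comp}
a\le x\le b,\qquad x=a\ \mbox{ where }g>0,\qquad x=b\ \mbox{ where }g<0.
\end{equation}
The error bound under study is
\begin{equation}\label{EB}
d(x,C^*(q))\le c\,\|R_q(x)\|.
\end{equation}
We say that it holds \textit{around} a solution $\bar x$ if it holds for all $x$ in a neighborhood of $\bar x$. This property is also known as metric subregularity of $R_q$ at $\bar x$. A multifunction $F:X\rightrightarrows X$ is \textit{locally upper Lipschitzian} at $\bar y$ with modulus $c$ if $F(y)\subset F(\bar y)+c\|y-\bar y\|\bar B_X$ for all $y$ near $\bar y$, where $\bar B_X$ is the closed unit ball.

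For a measurable function $D:\Omega\to[0,1]$, set
$$A_Dh=(1-D)h+D\,Mh,$$
and write $A_J$ when $D=1_J$. The corresponding matrices were used for error bounds by Chen and Xiang~\cite{CX}.

\begin{Definition}{\rm We call $M$ a \textit{uniform $P$-operator} if there is $\alpha>0$ such that
$$\int_\Omega(h\cdot Mh)^+\,d\mu\ge\alpha\|h\|^2\quad\forall h\in X.$$
It is \textit{coercive} if there is $\alpha>0$ such that $\langle Mh,h\rangle\ge\alpha\|h\|^2$ for all $h\in X$.}
\end{Definition}

We can now state our main results.

\begin{Theorem}\label{T1}
Let $\mu$ be nonatomic, let $M$ be any bounded linear operator on $X$, and let $c>0$. The following properties are equivalent.
\begin{itemize}
\item[{\rm(a)}] For every $q\in X$, the bound~\eqref{EB} holds around every point of $C^*(q)$.
\item[{\rm(b)}] For every $q\in X$, there is $\varepsilon>0$ such that~\eqref{EB} holds whenever $\|R_q(x)\|\le\varepsilon$.
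\item[{\rm(c)}] For every $q\in X$, the multifunction $R_q^{-1}$ is locally upper Lipschitzian at every point with modulus $c$.
\item[{\rm(d)}] For every $q\in X$, the mapping $R_q$ is a bijection of $X$, and $R_q^{-1}$ is globally Lipschitzian with modulus $c$.
\item[{\rm(e)}] $\|h\|\le c\|A_Dh\|$ for all $h\in X$ and all measurable $D:\Omega\to[0,1]$.
\end{itemize}
They hold for some $c$ if and only if $M$ is a uniform $P$-operator.
\end{Theorem}

\begin{Theorem}\label{T2}
Let $\mu$ be nonatomic and let $M$ be self-adjoint. The following properties are equivalent.
\begin{itemize}
\item[{\rm(a)}] For every $q\in X$ and every $\bar x\in C^*(q)$, there is $c>0$ such that~\eqref{EB} holds around $\bar x$.
\item[{\rm(b)}] For every $q\in X$, there are $c,\varepsilon>0$ such that~\eqref{EB} holds whenever $\|R_q(x)\|\le\varepsilon$.
\item[{\rm(c)}] $M$ is coercive.
\end{itemize}
\end{Theorem}

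Properties (c) and (b) of Theorem~\ref{T1} are those established for finitely many constraints in~\cite[Theorems~2.1 and~2.2]{LTY}. Since $\|R_q(x)-R_{q'}(x)\|\le\|q-q'\|$, property~(d) makes $q\mapsto C^*(q)$ single-valued and Lipschitzian with modulus $c$.

Theorem~\ref{T2} shows that a closed range is far from sufficient here. For instance, the operator $Mx=x-2\int_0^1x$ on $L^2(0,1)$ is an invertible rank-one perturbation of the identity, yet~\eqref{EB} fails around some solution for some $q$. The theorem also limits what the projected gradient method can achieve. If, near a solution, the step $x\mapsto x'=P_C(x-\lambda(Mx+q))$ with $\lambda>0$ reduces $d(x,C^*(q))$ by a factor $\theta<1$, then $(1-\theta)d(x,C^*(q))\le\|x-x'\|$. By Theorem~\ref{T2} applied to $\lambda M$, this can happen near all solutions for all $q$ only if the self-adjoint operator $M$ is coercive.

\medskip
The proofs use a quantity that measures the $P$-property on a subset of $\Omega$. For real $\xi,\eta$, let
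$$\kappa(\xi,\eta)=\min_{0\le d\le1}|(1-d)\xi+d\eta|=
\begin{cases}\min\{|\xi|,|\eta|\}&\mbox{if }\xi\eta>0,\\ 0&\mbox{otherwise.}\end{cases}$$
This function is Lipschitzian with modulus $1$ in each variable. Put
$$\psi(h)=\|\kappa(h,Mh)\|=\min_D\|A_Dh\|,\qquad \gamma(L)=\inf\{\psi(h):\ h\in X_L,\ \|h\|=1\},$$
with $\gamma(L)=+\infty$ if $L$ is null. The function $\psi$ is positively homogeneous and Lipschitzian with modulus $\Lambda$. Property~(e) above says that $\gamma(\Omega)\ge1/c$. From $\kappa^2\le(\xi\eta)^+\le\kappa\cdot(|\xi|+|\eta|)$ we get
\begin{equation}\label{psi}
\psi(h)^2\le\int_\Omega(h\cdot Mh)^+\,d\mu\le\Lambda\|h\|\,\psi(h).
\end{equation}
So $M$ is a uniform $P$-operator exactly when $\gamma(\Omega)>0$. Also, $\gamma(L)>0$ whenever $M_L$ is coercive.

\section{Properties of the Residual Mapping}\label{S3}

In this section $\mu$ may have atoms. Truncation to an interval is nondecreasing and nonexpansive. Hence, for any $x,x'\in X$, there is a measurable $D:\Omega\to[0,1]$ with
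\begin{equation}\label{diff}
R_q(x)-R_q(x')=A_D(x-x').
\end{equation}
The first lemma combines this observation, which is the basis of~\cite{CX}, with the classical method of continuity.

\begin{Lemma}\label{L1}
Suppose that $L$ is not null and $\gamma(L)>0$.
\begin{itemize}
\item[{\rm(i)}] Let $q,a',b'\in X_L$ with $a'\le b'$, and let $B=\{x\in X_L:a'\le x\le b'\}$. Then $T(x)=x-P_B(x-M_Lx-q)$ is a bijection of $X_L$, and $T^{-1}$ is Lipschitzian with modulus $1/\gamma(L)$.
\item[{\rm(ii)}] If $\|h\|\le c\|A_Jh\|$ for all $J\subset L$ and $h\in X_L$, then $\gamma(L)\ge1/c$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} (i) For $\theta\in[0,1]$, let $T_\theta(x)=x-\theta P_B(x-M_Lx-q)$. As in~\eqref{diff}, we have $T_\theta(x)-T_\theta(x')=A_{\theta D}(x-x')$ for some $D$, so
$$\|T_\theta(x)-T_\theta(x')\|\ge\gamma(L)\|x-x'\|.$$
Suppose that $T_\theta$ is onto and $|\theta'-\theta|\Lambda<\gamma(L)$. The equation $T_{\theta'}(x)=y$ is then the fixed point equation of the contraction
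$$x\mapsto T_\theta^{-1}\big(y+(\theta'-\theta)P_B(x-M_Lx-q)\big),$$
so $T_{\theta'}$ is onto. Starting from the identity $T_0$, we reach $T_1=T$ in finitely many steps.

(ii) Fix $h\in X_L$, and choose $D$ vanishing off $L$ with $\|A_Dh\|=\psi(h)$. Put $z=D(h-M_Lh)$ and apply~(i) with $q=0$, $a'=-z^-$, $b'=z^+$. Then $P_B(h-M_Lh)=z$, so $T(h)=A_Dh$ and $T(0)=0$. The curve $x(t)=T^{-1}(tA_Dh)$, $0\le t\le1$, is Lipschitzian and joins $0$ to $h$.

The Lipschitzian curve $w(t)=x(t)-M_Lx(t)$ is the integral of its derivative. By Fubini's theorem, it has a jointly measurable representative which is absolutely continuous in $t$ for almost every $\omega$. The chain rule for truncations of absolutely continuous functions gives, for almost every $t$,
$$\frac{d}{dt}P_B(w(t))=1_{J(t)}\dot w(t),\qquad J(t)=\{a'<w(t)<b'\}\subset L.$$
Differentiating $T(x(t))=tA_Dh$, we obtain $A_{J(t)}\dot x(t)=A_Dh$. Hence $\|\dot x(t)\|\le c\,\psi(h)$, and integration yields $\|h\|\le c\,\psi(h)$. $\hfill\square$

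\medskip
It is convenient to parametrize the problems by a solution and its multiplier. Let $\mathcal G\subset X\times X$ be the closed set of all pairs $p=(x,g)$ satisfying~\eqref{comp}. For such a pair, $x$ solves~\eqref{AVI} with $q=g-Mx$. Put
$$r_p(h)=R_q(x+h)=x+h-P_C(x+h-g-Mh),\qquad S_p=\{h\in X:\ r_p(h)=0\}.$$
Thus $h\in S_p$ if and only if $(x+h,g+Mh)\in\mathcal G$. The mapping $(p,h)\mapsto r_p(h)$ is globally Lipschitzian. Since $r_p(0)=0$, formula~\eqref{diff} gives the pointwise estimate
\begin{equation}\label{dom}
|r_p(h)|\le|h|+|Mh|.
\end{equation}
If $h\in S_p$, then~\eqref{comp} yields $hg\ge0$ and $h(g+Mh)\le0$. Consequently,
\begin{equation}\label{sol}
|h|\le u,\qquad h\cdot Mh\le0,\qquad |Mh|\ge|g|\ \mbox{ on }\{h\ne0\}\qquad(h\in S_p).
\end{equation}

We shall work under the following hypothesis, which is weaker than property~(a) of Theorem~\ref{T1} and coincides with property~(a) of Theorem~\ref{T2}.

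\medskip
\noindent{\bf(H)} \textit{For every $p\in\mathcal G$ there are $k,\rho>0$ such that}
\begin{equation}\label{sub}
d(h,S_p)\le k\|r_p(h)\|\quad\mbox{\textit{whenever} }\|h\|<\rho.
\end{equation}

The next lemma is a uniform boundedness principle. Its proof joins Baire's theorem to an iteration of Lyusternik--Graves type.

\begin{Lemma}\label{L2}
Assume {\rm(H)}. Every nonempty closed set $Z\subset\mathcal G$ has a nonempty relatively open subset $U$ such that~\eqref{sub} holds for all $p\in U$ with the same $k$ and $\rho$.
\end{Lemma}

\noindent{\bf Proof.} For $k\in\mathbb N$, let $E_k$ consist of those $p\in Z$ which satisfy~\eqref{sub} with $\rho=1/k$. These sets cover $Z$. So the closure of some $E_k$ contains a nonempty relatively open set $U$.

Let $p\in U$, $\|h\|<1/k$ and $\eta>0$. Applying~\eqref{sub} at a point of $E_k$ close enough to $p$, we find $h'$ with
\begin{equation}\label{step}
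\|h'-h\|\le k\|r_p(h)\|+\eta,\qquad\|r_p(h')\|\le\eta.
\end{equation}
Now let $\|h\|<\rho:=1/(2k(1+k\Lambda))$, and apply~\eqref{step} repeatedly with the tolerances $\eta/2,\eta/4,\dots$. The total length of the steps is at most $k\|r_p(h)\|+(1+k)\eta$. As $\|r_p(h)\|\le\Lambda\|h\|$, all iterates have norm less than $1/k$ when $\eta$ is small, so the iteration is well defined. It converges to a point of $S_p$. Letting $\eta\to0$ gives~\eqref{sub}. $\hfill\square$

\medskip
We next linearize the error bound. Nearby solutions may have a different active set, but the discrepancy is confined to small sets and disappears in a weak limit.

\begin{Lemma}\label{L3}
Let $p=(x,g)\in\mathcal G$ satisfy~\eqref{sub}. Put $L=\{g=0\}$ and $J=L\cap(\{x=a\}\cup\{x=b\})$. Let $s=1$ where $x=a$, and $s=-1$ where $x=b$. Then for every $h\in X$ there is $v\in X_L$ such that
$$Mv=0\ \mbox{ on }L\setminus J,\qquad sv\ge0\ \mbox{ and }\ sMv\ge0\ \mbox{ on }J,$$
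and $\|h-v\|\le k\big(\|A_Lh\|+\|h_J\|\big)$.
\end{Lemma}

\noindent{\bf Proof.} At almost every point outside $L$, one has $r_p(th)=th$ for all small $t>0$. At almost every point of $L\setminus J$, one has $r_p(th)=tMh$ for all small $t>0$. By~\eqref{dom} and dominated convergence,
$$\limsup_{t\downarrow0}\|r_p(th)\|/t\le\|A_Lh\|+\|h_J\|.$$
So there are $t_n\downarrow0$ and $v_n\in X$ with $t_nv_n\in S_p$ and
$$\limsup_n\|h-v_n\|\le k\big(\|A_Lh\|+\|h_J\|\big).$$
We may assume that $v_n$ converges weakly to some $v$, which then satisfies the norm estimate. Condition~\eqref{comp} for the pair $(x+t_nv_n,g+t_nMv_n)$ shows that
\begin{align*}
\{v_n\ne0\}\setminus L&\subset\{t_n|Mv_n|\ge|g|>0\},\\
\{Mv_n\ne0\}\cap(L\setminus J)&\subset\{t_n|v_n|\ge\min\{x-a,b-x\}>0\},\\
\{sMv_n<0\}\cap J&\subset\{t_n|v_n|\ge u\}.
\end{align*}
The sets on the right have $\nu$-measure tending to zero. Hence the sequences $(v_n)_{\Omega\setminus L}$, $(Mv_n)_{L\setminus J}$ and $1_J(sMv_n)^-$ converge weakly to zero. Together with $sv_n\ge0$ on $J$, this gives the remaining properties of $v$. $\hfill\square$

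\medskip
Given any $L\subset\Omega$, take $p=((a+b)/2,0)$ on $L$ and $p=(a,u)$ off $L$. Then $J$ is null. If~\eqref{sub} holds at this $p$, Lemma~\ref{L3} yields
\begin{equation}\label{lin}
d(h,\ker M_L)\le k\|A_Lh\|\quad\forall h\in X.
\end{equation}

The following theorem is the main step of the paper. For $L=\emptyset$, it says that (H) forces the uniform $P$-property on all sets of small measure.

\begin{Theorem}\label{T3}
Assume {\rm(H)}. Let $L\subset\Omega$ satisfy $\gamma(L)>0$, and put $N=\Omega\setminus L$. Then there are $\beta,\delta>0$ such that
\begin{equation}\label{key}
\|(Mh)_L\|+\|\kappa(h,Mh)_N\|\ge\beta\|h\|
\end{equation}
for every $h\in X$ with $\nu(N\cap\{h\ne0\})\le\delta$.
\end{Theorem}

\noindent{\bf Proof.} For $h\in X$, put
$$\sigma(h)=N\cap\{h\ne0\},\qquad\Delta(h)=\sigma(h)\cup\big(L\cap\{Mh\ne0\}\big).$$
For $t\ge0$, consider the nonempty closed set
\begin{equation}\label{Z}
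Z_t=\big\{(x,g)\in\mathcal G:\ g=0\mbox{ on }L,\ \ x\in\{a,b\}\mbox{ and }|g|\ge tu\mbox{ on }N\big\},
\end{equation}
where the conditions are understood pointwise. Call $(x,g)\in Z_0$ \textit{strict} if $a<x<b$ on $L$ and $g\ne0$ on $N$. One can move $x$ slightly towards $(a+b)/2$ on $L$ and increase $|g|$ by a small multiple of $u$ on $N$. Therefore every nonempty relatively open subset of $Z_t$ contains a strict point of $Z_{t'}$ for some $t'>t$.

\smallskip
{\sc Claim 1}\ \textit{Let $p_n\in Z_0$ converge to a strict point $p$, and let $h_n\in S_{p_n}$ converge to zero. Then $\nu(\Delta(h_n))\to0$.}

\smallskip
Write $p_n=(x_n,g_n)$ and $p=(x,g)$. Arguing with subsequences, we may assume that $x_n$, $g_n$, $h_n$ and $Mh_n$ converge almost everywhere. At almost every point of $N$, both $g_n$ and $g_n+Mh_n$ eventually have the sign of $g\ne0$. Then $x_n$ and $x_n+h_n$ are the same endpoint, so $h_n=0$. At almost every point of $L$, eventually $a<x_n+h_n<b$, so $Mh_n=g_n+Mh_n=0$. The claim follows because $\nu$ is finite.

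\smallskip
For $t>0$, call a vector $h\ne0$ \textit{$t$-reversed} if
$$|h|\le u,\qquad h\cdot Mh\le0,\qquad|Mh|\ge tu\ \mbox{ on }\sigma(h).$$
By~\eqref{sol}, every nonzero element of $S_p$ with $p\in Z_t$ is $t$-reversed. If $h$ is $t$-reversed, then $\kappa(h_L,Mh)=0$, whence $\psi(h_L)\le\|Mh_N\|$. With $K=1+\|M\|/\gamma(L)$, it follows that
\begin{equation}\label{size}
\|h\|\le K\|h_N\|\le K\|u_{\sigma(h)}\|,\qquad t\|u_{\sigma(h)}\|\le\Lambda\|h\|.
\end{equation}
In particular, $t\le K\Lambda$. Let $\mathcal T$ be the set of all $t>0$ for which there are $t$-reversed vectors $h_n$ with $\nu(\Delta(h_n))\to0$. This set is bounded above, and $t\in\mathcal T$ implies $(0,t]\subset\mathcal T$. The theorem follows from the next two claims.

\smallskip
{\sc Claim 2}\ \textit{If the assertion of the theorem is false, then $\mathcal T\ne\emptyset$.}

\smallskip
In that case there are unit vectors $h_n$ such that the sets $H_n=\sigma(h_n)$ satisfy $\nu(H_n)\to0$ and
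$$\varepsilon_n:=\|(Mh_n)_L\|+\|\kappa(h_n,Mh_n)_N\|\to0.$$
Apply Lemma~\ref{L2} to $Z_0$ to get $U$, $k$ and $\rho$. Choose $t>0$ and a strict point $p\in U\cap Z_t$. We show that $t\in\mathcal T$.

For $0<\tau\le1/n$ and $0\le\theta\le t$, define a pair $p(n,\tau,\theta)\in Z_0$ as follows. It agrees with $p$ outside $H_n$. On $H_n$, with $s=\sign h_n$, its first component is $a$ where $s=1$ and $b$ where $s=-1$, and its second component is
$$s\big(\tau(sMh_n)^-+\theta u\big).$$
As $n\to\infty$, these pairs converge to $p$ uniformly in $\tau$ and $\theta$. Fix $n$ so large that all of them lie in $U$, that $\varepsilon_n<1/(2k)$, and that
$$\rho_n:=2/n+2kt\|u_{H_n}\|<\rho.$$

We first produce one nonzero solution. At almost every point and for all small $\tau$, the function $|r_{p(n,\tau,0)}(\tau h_n)|/\tau$ equals $|Mh_n|$ on $L$, equals $\kappa(h_n,Mh_n)$ on $H_n$, and vanishes on $N\setminus H_n$. By~\eqref{dom} and dominated convergence, its norm is less than $1/(2k)$ for some $\tau\in(0,1/n]$. Fix this $\tau$ and write $p(\theta)=p(n,\tau,\theta)$. By continuity, $\|r_{p(\theta_0)}(\tau h_n)\|<\tau/(2k)$ for some $\theta_0\in(0,t)$. So~\eqref{sub} gives $h^0\in S_{p(\theta_0)}$ with $\|h^0-\tau h_n\|<\tau/2$. Thus $0<\|h^0\|<2/n$.

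We now increase the multiplier. Put $\lambda=1/(4k\Lambda)$ and $\theta_{j+1}=\min\{t,(1+\lambda)\theta_j\}$. Suppose that we have found
\begin{equation}\label{ind}
h^j\in S_{p(\theta_j)}\quad\mbox{with}\quad0<\|h^j\|\le2/n+2k\theta_j\|u_{H_n}\|.
\end{equation}
Consider $r=r_{p(\theta_{j+1})}(h^j)$. It vanishes outside $H_n$, where the data have not changed. It also vanishes on $H_n\cap\{h^j=0\}$, because there the solution lies at a bound and its multiplier has moved in the admissible direction. On $H_n\cap\{h^j\ne0\}$, by~\eqref{sol},
$$|r|\le(\theta_{j+1}-\theta_j)u\le\lambda\theta_ju\le\lambda|Mh^j|.$$
Since $\|h^j\|\le\rho_n<\rho$, the bound~\eqref{sub} gives $h^{j+1}\in S_{p(\theta_{j+1})}$ with
$$\|h^{j+1}-h^j\|\le2k\|r\|\le\min\big\{2k(\theta_{j+1}-\theta_j)\|u_{H_n}\|,\ \|h^j\|/2\big\}.$$
Hence~\eqref{ind} holds for $j+1$.

After finitely many steps, $\theta_j=t$. So for every large $n$ we have a pair $p_n=p(t)\in Z_t$ and a nonzero vector $h_n'\in S_{p_n}$ with $\|h_n'\|\le\rho_n$. These vectors are $t$-reversed. As $p_n\to p$ and $\rho_n\to0$, Claim~1 shows that $t\in\mathcal T$.

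\smallskip
{\sc Claim 3}\ \textit{The set $\mathcal T$ is empty.}

\smallskip
Otherwise $t^*=\sup\mathcal T$ is positive and finite. Apply Lemma~\ref{L2} to $Z_{t^*}$ to get new $U$, $k$ and $\rho$. Choose $\eta>0$ and a strict point $p=(x,g)\in U\cap Z_{t^*+\eta}$. Keeping $p$ and decreasing $\eta$, we may assume that
$$\eta\le t^*/2,\qquad16k\Lambda\eta\le t^*.$$
There are $(t^*-\eta)$-reversed vectors $h_n$ with $\nu(\Delta(h_n))\to0$. By~\eqref{size}, $h_n\to0$. We define pairs $p_n=(x_n,g_n)$ near $p$ for which $h_n$ is almost a solution.
\begin{itemize}
\item On $\sigma(h_n)$, let $x_n=a$ where $h_n>0$ and $x_n=b$ where $h_n<0$. Let $g_n=-Mh_n+2\eta u\sign h_n$.
\item On $N\setminus\sigma(h_n)$, let $x_n=x$ and $g_n=g+|Mh_n|\sign g$.
\item On $L$, let $g_n=0$. Let $x_n=a-h_n$ where $Mh_n>0$, and $x_n=b-h_n$ where $Mh_n<0$. Where $Mh_n=0$, let $x_n$ be the point of $[a,b]\cap[a-h_n,b-h_n]$ nearest to $x$.
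\end{itemize}
Since $|h_n|\le u$ and $h_n\cdot Mh_n\le0$, both $x_n$ and $x_n+h_n$ lie in $C$. On $\sigma(h_n)$, the function $g_n$ has the sign of $h_n$, and $|g_n|=|Mh_n|+2\eta u\ge(t^*+\eta)u$. Hence $p_n\in Z_{t^*+\eta}$. Moreover,
$$|x_n-x|\le|h_n|+u1_{\Delta(h_n)},\qquad|g_n-g|\le|Mh_n|+(|g|+2\eta u)1_{\Delta(h_n)}.$$
So $p_n\to p$, and $p_n\in U$ for large $n$.

By construction, $r_{p_n}(h_n)$ vanishes outside $\sigma(h_n)$ and is at most $2\eta u$ in absolute value on $\sigma(h_n)$. By~\eqref{size},
$$\|r_{p_n}(h_n)\|\le\frac{2\eta\Lambda}{t^*-\eta}\|h_n\|\le\frac{\|h_n\|}{4k}.$$
For large $n$, the bound~\eqref{sub} therefore gives $h_n'\in S_{p_n}$ with $\|h_n'-h_n\|\le\|h_n\|/2$. The vectors $h_n'$ are nonzero, hence $(t^*+\eta)$-reversed, and they tend to zero. By Claim~1, $t^*+\eta\in\mathcal T$. This contradicts the definition of $t^*$. $\hfill\square$

\medskip
Theorem~\ref{T3} is also informative when $\mu$ has atoms. For $X=\ell^2$, it shows that (H) can hold only if $M$ becomes a uniform $P$-operator after finitely many rows and the corresponding columns are deleted.

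\section{Proofs of the Main Results}\label{S4}

From now on $\mu$, and hence $\nu$, is nonatomic. In both proofs we start from the small sets provided by Theorem~\ref{T3} and enlarge them until they fill $\Omega$.

\medskip
{\bf Proof of Theorem~\ref{T1}.} Lemma~\ref{L1}(i) with $L=\Omega$ shows that (e) implies (d). Clearly (d) implies (c), and (c) at the point $0$ implies (b). Since $R_q$ is continuous, (b) implies (a). By~\eqref{psi}, property~(e) holds for some $c$ exactly when $M$ is a uniform $P$-operator. It remains to derive (e) from (a).

Assume (a), so that (H) holds with $k=c$ at every $p$. We first show that $\gamma$ omits the interval $(0,1/c)$:
\begin{equation}\label{gap}
\gamma(L)>0\quad\Longrightarrow\quad\gamma(L)\ge1/c.
\end{equation}
We may assume that $L$ is not null. Let $\gamma(L)>0$ and $J\subset L$. Every $h\in\ker M_J$ satisfies $h\cdot Mh=0$, so $\psi(h)=0$ and $h=0$. Hence~\eqref{lin} gives $\|h\|\le c\|A_Jh\|$ for all $h\in X$. Now~\eqref{gap} follows from Lemma~\ref{L1}(ii).

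Call a number $m>0$ \textit{admissible} if $\gamma(L)\ge1/c$ whenever $\nu(L)\le m$. By Theorem~\ref{T3} with $L=\emptyset$ and by~\eqref{gap}, an admissible number exists. Fix an integer $n\ge2$ so large that
$$\beta_0:=\frac1c\Big(1-\frac1{\sqrt n}\Big)-\frac{\Lambda}{\sqrt n}>0.$$
Let $m$ be admissible, and let $0<\nu(L)\le mn/(n-1)$. Divide $L$ into $n$ parts of equal $\nu$-measure. For each unit vector $h\in X_L$, some part $H$ satisfies $\|h_H\|\le1/\sqrt n$. As $\nu(L\setminus H)\le m$, we have
$$\psi(h)\ge\psi(h_{L\setminus H})-\Lambda\|h_H\|\ge\frac1c\|h_{L\setminus H}\|-\frac{\Lambda}{\sqrt n}\ge\beta_0.$$
Thus $\gamma(L)>0$, and~\eqref{gap} improves this to $\gamma(L)\ge1/c$. So $mn/(n-1)$ is admissible. After finitely many repetitions we get $\gamma(\Omega)\ge1/c$, which is~(e). $\hfill\square$

\medskip
Without a common modulus, implication~\eqref{gap} is not available. For a self-adjoint operator we replace it by a continuity argument along an increasing family of sets.

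\medskip
{\bf Proof of Theorem~\ref{T2}.} A coercive operator is a uniform $P$-operator, so (c) implies (b) by Theorem~\ref{T1}. As before, (b) implies (a). Assume (a), that is, (H).

Choose an increasing family $(L_t)_{0\le t\le1}$ with $L_0=\emptyset$, $L_1=\Omega$ and $\nu(L_t)=t\,\nu(\Omega)$. The operator on the zero space is regarded as coercive. Put
$$t^*=\sup\{t:\ M_{L_t}\mbox{ is coercive}\},\qquad L=L_{t^*}.$$
Then $M_{L_t}$ is coercive for every $t<t^*$. It suffices to prove two claims.

\smallskip
{\sc Claim 1}\ \textit{The operator $M_L$ is coercive.}

\smallskip
We may assume that $t^*>0$. For $h\in X_L$ one has $h_{L_t}\to h$ as $t\uparrow t^*$, so $M_L$ is positive semidefinite. Let $V=\ker M_L\subset X_L$. If $V=\{0\}$, then $M_L$ is bounded below by~\eqref{lin}, and hence coercive. So we need only show that $V=\{0\}$.

Apply Lemma~\ref{L2} to the set $Z_0$ defined by~\eqref{Z} for the present $L$, and obtain $U$ and $k$. As before, $U$ contains a point $p=(x,g)$ with $a<x<b$ on $L$ and $g\ne0$ off $L$. Let $H=L\setminus L_t$, where $t<t^*$ is so close to $t^*$ that every point of $Z_0$ within distance $\|u_H\|$ of $p$ lies in $U$.

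Fix $h\in V$ and put $J=H\cap\{h\ne0\}$. Change $x$ on $J$ to $a$ where $h<0$ and to $b$ where $h>0$. The resulting pair lies in $U$. Since $A_Lh=0$, Lemma~\ref{L3} gives $v\in X_L$ with
$$Mv=0\ \mbox{ on }L\setminus J,\qquad hv\le0\ \mbox{ and }\ h\cdot Mv\le0\ \mbox{ on }J,\qquad\|h-v\|\le k\|h_H\|.$$
By self-adjointness,
$$0=\langle v,Mh\rangle=\langle Mv,h\rangle=-\int_J|Mv|\,|h|\,d\mu.$$
Hence $Mv=0$ on $J$ as well, and $v\in V$.

Consider the positive semidefinite self-adjoint operator $F:V\to V$ given by $Fh=P_V(h_H)$, where $P_V$ is the orthogonal projection. As $h-v\in V$ and $hv\le0$ on $H$,
$$\langle Fh,h\rangle=\|h_H\|^2\le\langle h_H,h-v\rangle=\langle Fh,h-v\rangle\le k\|Fh\|\,\|h_H\|.$$
Since $h\in V$ was arbitrary, $F\le k^2F^2$. So the spectrum of $F$ lies in $\{0\}\cup[k^{-2},1]$. Moreover, $F$ is injective. Indeed, $Fh=0$ implies $h\in X_{L_t}$ and $\langle Mh,h\rangle=0$, while $M_{L_t}$ is coercive. An isolated point of the spectrum of a self-adjoint operator is an eigenvalue, so $F\ge k^{-2}I$. This means that
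$$\|h\|\le k\|h_{L\setminus L_t}\|\quad\forall h\in V.$$
The constant $k$ does not depend on $t$. Letting $t\uparrow t^*$, we get $V=\{0\}$.

\smallskip
{\sc Claim 2}\ \textit{One has $t^*=1$.}

\smallskip
Suppose that $t^*<1$. By Claim~1 and~\eqref{psi}, $\gamma(L)>0$. Let $\delta$ be given by Theorem~\ref{T3}, and choose $t>t^*$ such that $H=L_t\setminus L$ satisfies $\nu(H)\le\delta$. For $f\in X_H$, put
$$Ef=f-M_L^{-1}(Mf)_L,\qquad Qf=(MEf)_H.$$
Then $(MEf)_L=0$, and the Schur complement $Q$ is self-adjoint on $X_H$.

If $Q$ were not coercive, there would be $\lambda\ge0$ and unit vectors $f_n\in X_H$ with $Qf_n+\lambda f_n\to0$. Since $\kappa(f_n,-\lambda f_n)=0$, the left-hand side of~\eqref{key} would tend to zero along $h=Ef_n$, although $\|Ef_n\|\ge1$. So $Q$ is coercive.

The mapping $(f,y)\mapsto Ef+y$ is an isomorphism from $X_H\times X_L$ onto $X_{L_t}$, and
$$\langle M(Ef+y),Ef+y\rangle=\langle Qf,f\rangle+\langle M_Ly,y\rangle.$$
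Therefore $M_{L_t}$ is coercive, contrary to the definition of $t^*$. $\hfill\square$

\medskip
The theorem of Luo and Tseng shows that nonatomicity cannot be omitted from our main results. The first example below shows that one-sided constraints behave differently.

\begin{Example}{\rm Replace $C$ by the cone $\{x\in X:x\ge0\}$, and let $M=-I$. Then $R_q(x)=\min\{x,q-x\}$. If $q\ge0$, the solutions are the functions with $x(\omega)\in\{0,q(\omega)\}$, and~\eqref{EB} holds for all $x$ with $c=1$. If $q^-\ne0$, then $\|R_q(x)\|\ge\|q^-\|/2$ for all $x$. So properties (a) and (b) of Theorem~\ref{T1} hold, although $M$ is negative definite.}
\end{Example}

The second example shows that the common modulus in Theorem~\ref{T1} and the self-adjointness in Theorem~\ref{T2} cannot be dropped, even for monotone operators.

\begin{Example}\label{E2}{\rm Let $X=L^2(0,1)$ and $C=\{x:|x|\le1\}$. Let $Y$ be the closed span of the Rademacher functions $\phi_1,\phi_2,\dots$. The functions
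$$e_n=(\phi_{2n-1}+\phi_{2n})/\sqrt2,\qquad f_n=(\phi_{2n-1}-\phi_{2n})/\sqrt2$$
form an orthonormal basis of $Y$, and $e_nf_n=0$ pointwise. Define $M$ as the identity on $Y^\perp$ and by
$$Me_n=e_n/n+f_n,\qquad Mf_n=f_n/n-e_n.$$
Since $e_n\cdot Me_n=e_n^2/n$, this is not a uniform $P$-operator. On the other hand, $\|Mh\|\ge\|h\|$ and
\begin{equation}\label{form}
\langle Mh,h\rangle=d(h,Y)^2+\sum_n\frac1n\big(\langle h,e_n\rangle^2+\langle h,f_n\rangle^2\big).
\end{equation}
So $M$ is strictly monotone. As $C$ is bounded, \eqref{AVI} has a unique solution $\bar x$ for each $q$; see~\cite[Chapter~III]{KS}. We show that $\|x-\bar x\|\le c_q\|R_q(x)\|$ for all $x\in X$, with a constant $c_q$ depending on $q$.

We use a classical property of Rademacher series (cf.~\cite[Chapter~V]{Zyg}): \textit{if $z_j\to0$ weakly, $d(z_j,Y)\to0$ and $\liminf\|z_j\|>0$, then $\liminf\int_E|z_j|>0$ for every set $E$ of positive measure.} To check it, we may assume that $z_j=\sum_n\alpha_{jn}\phi_n$ and $\|z_j\|=1$. Then $z_j^2-1=2\sum_{m<n}\alpha_{jm}\alpha_{jn}\phi_m\phi_n$ is bounded in $L^2$ and tends weakly to zero. So $\int_Ez_j^2\to\mu(E)$ while $\int z_j^4$ stays bounded, and H\"older's inequality gives the assertion.

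Suppose that $x_j\ne\bar x$ and $\|R_q(x_j)\|/\|x_j-\bar x\|\to0$. Put $g=M\bar x+q$. For large $j$, write
$$x_j-R_q(x_j)=\bar x+\tau_jh_j,\qquad Mx_j+q-R_q(x_j)=g+\tau_jm_j,$$
with $\tau_j>0$ and $\|h_j\|=1$. These two functions form a pair in $\mathcal G$. Hence $\tau_j\le2$ and $h_jm_j\le0$. Also $m_j-Mh_j\to0$. By monotonicity, it follows that $\langle Mh_j,h_j\rangle\to0$ and $\int|h_jm_j|\to0$. In view of~\eqref{form}, the property above applies to both $(h_j)$ and $(m_j)$.

If $\bar x=1$ or $\bar x=-1$ on a set $E$ of positive measure, then $h_j$ has a constant sign on $E$. So $\int_E|h_j|\to0$, which is impossible. Thus $|\bar x|<1$ and $g=0$. Choose $\eta>0$ such that $E=\{|\bar x|\le1-\eta\}$ has positive measure. By~\eqref{comp}, $|h_j|\ge\eta/2$ on $E\cap\{m_j\ne0\}$. Hence $\int_E|m_j|\to0$, which is again impossible.}
\end{Example}

The solutions in Example~\ref{E2} are still unique. We do not know whether, on a nonatomic space, (H) alone implies uniqueness for every operator that is not self-adjoint.

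\end{document}
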